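# The Cost of Staleness for Adam in Asynchronous Pipeline Parallelism: Matching Bounds in Delay and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous pipelines keep every device busy at the price of applying gradients that are $\tau$ steps old. Jung, Shin and Lee (2026) bounded the effect of this delay on Adam under coordinate-wise smoothness and noise. In their bound, reaching $\mathbb E\|\nabla f\|_1\le\gamma$ for small $\gamma$ takes of order $\tau\Delta C\gamma^{-2}\cdot d\cdot\sigma^2/\gamma^2$ extra iterations. Here $d$ is the dimension, $\Delta$ the initial gap, and $C$ and $\sigma$ the total smoothness and noise. Under the same assumptions, we replace the product $d\cdot\sigma^2/\gamma^2$ by the minimum $\min\{d,\sigma^2/\gamma^2\}$. Thus either the factor $d$ disappears, or the delay leaves the leading stochastic term. We also prove a matching lower bound for every choice of constant scalar hyperparameters, so the two improvements cannot be had together. Both bounds hold for every fixed momentum parameter, without bounded gradients. Finally, we show that a coordinate-wise stabilizer $\epsilon_i$ does achieve both improvements.

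## 1 Introduction

Pipeline parallelism places consecutive layers of a large model on different devices. A synchronous schedule leaves these devices idle between updates (Huang et al., 2019). An asynchronous schedule fills the idle time, but each gradient then arrives after a delay that grows with the depth of the pipeline (Narayanan et al., 2019).

For stochastic gradient descent (SGD), a bounded delay affects only a lower-order term of the convergence rate (Stich and Karimireddy, 2020). The known guarantee for Adam (Kingma and Ba, 2015) is much weaker. Write $R=\Delta C/T$. Theorem 2.3 of Jung et al. (2026) states that Adam without momentum satisfies

$$
\min_{T/2<t\le T}\mathbb E\|\nabla f(w_t)\|_1=O\Big(\sqrt{(1+d\tau)R}+\big((1+d\tau)\sigma^2R\big)^{1/4}+\sigma\big(\tfrac{\log T}{T}\big)^{1/4}\Big).\tag{1}
$$

The initial gradient already has norm $O(\sqrt{\Delta C})$, so (1) is informative only after $T\gg d\tau$ steps. This exceeds the number of parameters. Its authors attribute both the factor $d$ and the presence of $\tau$ in the stochastic term to Adam's adaptive denominators.

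We show that each of the two can be removed, and that with scalar hyperparameters one of them must remain. The table gives the number of iterations due to delay, for small target accuracy $\gamma\le\sigma$.

| Result | Iterations due to delay |
|---|---|
| Jung et al. (2026), upper bound | $\tau\Delta C\gamma^{-2}\cdot d\cdot\sigma^2/\gamma^2$ |
| Theorems 2.3 and 2.4, upper and lower bound | $\tau\Delta C\gamma^{-2}\cdot\min\{d,\sigma^2/\gamma^2\}$ |
| Corollary 3.1, upper bound with coordinate-wise $\epsilon_i$ | $\tau\Delta C\gamma^{-2}$ |

The contributions are the following.

- **A sharper upper bound.** We improve (1) under its own assumptions. The analysis covers stage-dependent delays, and it covers momentum without the bounded-gradient assumption that Jung et al. need for that case (Section 2).
- **A matching lower bound.** We construct a landscape on which delay alone makes Adam climb. It shows that the new dependence on $\tau$ and $d$ is optimal for Adam (Section 2).
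- **Two remedies.** A coordinate-wise stabilizer, or gradient accumulation, avoids the lower bound (Section 3).

## 2 Understanding the Cost of Delay

We study the recursion of Jung et al., with the iterates indexed from $1$. Let $g_t=g(w_t,\xi_t)$ be a stochastic gradient, where the $\xi_t$ are i.i.d. Starting from $m_0=0$ and $v_{0,i}=v_0$, set

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
u_{t,i}&=m_{t,i}/\sqrt{v_{t,i}+\epsilon_i},& w_{t+1,i}&=w_{t,i}-\eta\,u_{t-\tau_i,i},
\end{aligned}\tag{2}
$$

with $u_t=0$ for $t\le0$ and $0/0=0$. Unless stated otherwise, $\tau_i=\tau$ and $\epsilon_i=\epsilon$ for all $i$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $\beta_1$.

### 2.1 Source of the Cost: Small Denominators

We begin with intuition. Coordinate $i$ behaves like delayed gradient descent with step size $\eta/\sqrt{v_{t,i}+\epsilon}$. If its curvature is $C_i$, it tolerates the delay when its denominator is at least of order $\eta\tau C_i$.

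A scalar $\epsilon$ can enforce this condition. However, it must be large enough for the sharpest coordinate, and then it slows all $d$ coordinates. This is the source of the factor $d$.

With a smaller $\epsilon$, a noiseless coordinate can move against its current descent direction and steadily raise the loss. The noisy coordinates descend slowly, and they must undo this increase. This is how $\tau$ enters the stochastic term. The two costs arise for different ranges of $\epsilon$, which explains the minimum.

### 2.2 Convergence Guarantee

**Assumption 2.1** (Coordinate-wise noise). For all $w$ and $i$, we have $\mathbb E\,g(w,\xi)=\nabla f(w)$ and $\mathbb E(g_i(w,\xi)-\nabla_if(w))^2\le\sigma_i^2$.

**Assumption 2.2** (Coordinate-wise $\ell_\infty$ smoothness). For all $w,w'$ and $i$, we have $|\nabla_if(w)-\nabla_if(w')|\le C_i\|w-w'\|_\infty$.

Let $C=\sum_iC_i>0$ and $\sigma=\sum_i\sigma_i$, and let $\Delta>0$ bound $f(w_1)-\inf f$. Define

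$$
R=\frac{\Delta C}{T},\qquad \Lambda=\ln(edT),\qquad P=\frac{(1+\tau)\Delta C+\sigma^2}{T},\qquad P_\Lambda=\frac{(1+\tau)\Delta C+\Lambda\sigma^2}{T},
$$

$$
\Psi_k(x)=(\sigma^2R)^{1/4}+\sqrt x+\min\big\{\sqrt{kx},\ (\sigma^2x)^{1/4}\big\}.
$$

The imbalance between coordinates is measured by

$$
\chi=d\max\Big\{\max_i\frac{C_i}{C},\ \sum_i\frac{\sigma_i^2}{\sigma^2}\Big\}\in[1,d].
$$

Let $\mathcal G_T$ be the average of $\mathbb E\|\nabla f(w_t)\|_1$ over $T/2<t\le T$. It bounds the minimum in (1).

**Theorem 2.3** (Upper bound). *Let Assumptions 2.1 and 2.2 hold. Fix $\beta_1\in[0,1)$ and let $T\ge2\Lambda/(1-\beta_1)$. Take $\beta_2=1-\Lambda/T$, $v_0=0$ and $\sqrt\epsilon=(\sigma+\sqrt{P_\Lambda})/d$. For the step size given in Appendix A.2,*

$$
\mathcal G_T\lesssim\Psi_\chi(P_\Lambda)\le\Psi_d(P_\Lambda).
$$

Appendix A contains the proof.

**Remark.** The second entry of the minimum gives

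$$
\mathcal G_T\lesssim\sqrt{(1+\tau)R}+\big((1+\tau)\sigma^2R\big)^{1/4}+\sigma(\Lambda/T)^{1/4}.\tag{3}
$$

This is (1) with $d\tau$ replaced by $\tau$. For $\tau\ge1$ the logarithms agree whenever (1) is informative, since then $d\le T$. The first entry gives

$$
\mathcal G_T\lesssim(\sigma^2R)^{1/4}+\sqrt{\chi P_\Lambda}.
$$

Here the $T^{-1/4}$ term contains no delay, no dimension and no logarithm.

### 2.3 Optimality

**Theorem 2.4** (Lower bound). *Fix $\beta_1\in[0,1)$. Let $d\ge4$, $\tau\ge1$, $T\ge1$, $\Delta,C>0$ and $\sigma\ge0$. Choose any scalars $\eta>0$, $\beta_2\in[\beta_1,1)$, $\epsilon\ge0$ and $v_0\ge0$. Then there are an objective and an oracle satisfying Assumptions 2.1 and 2.2, with $\sum_iC_i\le C$, $\sum_i\sigma_i\le\sigma$ and initial gap at most $\Delta$, such that*

$$
\min_{1\le t\le T}\mathbb E\|\nabla f(w_t)\|_1\gtrsim\min\{\Psi_d(P),\Gamma\},\qquad\Gamma=\frac{\Delta C}{\sqrt{((1+\tau)\Delta C+\sigma^2)\ln(eT)}}.
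$$

*If $\epsilon=v_0=0$, the same holds with $\Psi_\infty$ in place of $\Psi_d$.*

Appendix B contains the proof.

**Remark.** Put $\nu=1+\tau+\sigma^2/(\Delta C)$. Once $T\ge\nu^4\ln^2(eT)$, a condition that does not involve $d$, we have $\Psi_\infty(P)\le3\Gamma$. Theorems 2.3 and 2.4 then differ only by the factor $\Lambda$ on $\sigma^2$ in $P_\Lambda$. In particular, all terms that contain $\tau$ match up to constants.

In this range of $T$, the term $(\tau\sigma^2R)^{1/4}$ is unavoidable when $d\ge\sigma/\sqrt P$. When $\epsilon=v_0=0$, it is unavoidable already in dimension four.

**Extension to stage-dependent delays and general hyperparameters.** Theorem 2.3 follows from a bound that allows arbitrary $\tau_i$ and $\epsilon_i$. Put $\alpha=1-\beta_2$ and $\hat\tau=(\sum_iC_i\tau_i^2/C)^{1/2}$. For any $\rho\ge1+\hat\tau$, define

$$
\rho_i=2\rho+\frac{\tau_i^2}{\rho},\qquad \mu_i=\min\Big\{\sqrt\alpha\,\sigma_i,\ \frac{\alpha\sigma_i^2}{\sqrt{\epsilon_i}}\Big\},
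$$

$$
\mathcal S=\sigma+\sum_i\sqrt{\epsilon_i}+d\beta_2^{T/4}\sqrt{v_0},\qquad K=1+\frac1{\alpha T}\max_i\Big(\mathbb E\ln\frac{v_{T,i}+\epsilon_i}{v_0+\epsilon_i}\Big)_+ .
$$

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold, with $0<\beta_2<1$ and $v_0+\epsilon_i>0$ for all $i$.*

*(a) If $\beta_1=0$, then $\mathcal G_T\le3\mathcal E+4\sqrt{\mathcal E\mathcal S}$, where*

$$
\mathcal E=\frac{2\Delta}{\eta T}+K\Big[2\eta C+2\sum_i\mu_i+\sum_i\big(\eta\rho_iC_i-\sqrt{\epsilon_i}\big)_+\Big].
$$

*(b) There is $c_*\ge1$, depending only on $\beta_1$, such that $\mathcal G_T\lesssim\mathcal E'+\sqrt{\mathcal E'\mathcal S}$ whenever $\beta_1\le\beta_2$, where*

$$
\mathcal E'=\frac{\Delta}{\eta T}+K\Big[\eta C+\sum_i(\mu_i+\alpha\sqrt{\epsilon_i})+\sum_{i:\ \sqrt{\epsilon_i}<c_*\eta\rho_iC_i}\eta\rho_iC_i\Big].
$$

Only coordinates with a small stabilizer are charged for delay. Since $\sum_i\rho_iC_i\le3\rho C$, the total charge has no factor $d$, even when $\epsilon=0$.

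With stage-dependent delays, (3) holds with $\hat\tau$ in place of $\tau$, and all of Theorem 2.3 holds with $\tau=\max_i\tau_i$. The corresponding extension of Jung et al. multiplies its effective delay by $d$.

## 3 Reducing the Cost of Delay

A fixed basis rotation amounts to running (2) on a rotated objective (Jung et al., 2026). Theorem 2.3 therefore applies to it with the rotated constants, and a smaller $C$ shrinks every delay term. The two remedies below act at a fixed $C$. Their proofs are in Appendix A.2.

### 3.1 Coordinate-wise Stabilizers

Kim and Fan (2026) proposed choosing $\epsilon_i$ from the noise and curvature of each coordinate, in order to handle heavy tails without delay. The same kind of choice also controls staleness.

**Corollary 3.1.** *In the setting of Theorem 2.3, take $\sqrt{\epsilon_i}=(\sigma+\sqrt{P_\Lambda})(1/d+C_i/C+\sigma_i/\sigma)$. For a suitable scalar step size,*

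$$
\mathcal G_T\lesssim\Big(\frac{\sigma^2\Delta C}{T}\Big)^{1/4}+\sqrt{\frac{(1+\tau)\Delta C+\Lambda\sigma^2}{T}}.
$$

By Theorem 2.4, no constant scalar tuning attains this guarantee uniformly in $d$ and $\tau$.

### 3.2 Gradient Accumulation

Accumulating $1+\tau$ samples at one weight version reduces the delay to a single update, as in PipeDream-2BW (Narayanan et al., 2021). The bound (1) would still carry the factor $d$ in this case.

**Corollary 3.2.** *Run (2) with delay $1$ and mini-batches of $1+\tau$ independent samples. With a budget of $T$ samples, and $T'=\lfloor T/(1+\tau)\rfloor\ge2\Lambda/(1-\beta_1)$ updates, scalar hyperparameters give*

$$
\mathcal G_{T'}\lesssim(\sigma^2R)^{1/4}+\sqrt{P_\Lambda}+\sigma\Big(\frac{\Lambda}{(1+\tau)T}\Big)^{1/4}.
$$

## 4 Related Works

**Delayed gradient methods.** Delay enters only a lower-order term for SGD (Arjevani et al., 2020; Stich and Karimireddy, 2020; Koloskova et al., 2022). We use the virtual iterates of Mania et al. (2017), and we split the pending updates into mean and noise as Stich and Karimireddy do. Methods based on linear minimization oracles, such as Muon, are analyzed under delay by Sadiev et al. (2026) and Zmushko et al. (2026), and with stagewise accumulation in PipeTempo (2026). Those theorems do not cover Adam.

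**Adaptive methods with delay.** The closest work is Jung et al. (2026). Xu et al. (2020) study asynchronous adaptive methods under bounded staleness. Gratton and Toint (2026) treat a class of AdaGrad-type methods without bounded gradients. In their Theorem 3.1, both the delay and a power of the dimension multiply the noise term.

**Adam without delay.** The framework is that of Xie et al. (2024). Lemmas A.1, A.2 and A.4 are variants of their estimates, which build on Li et al. (2024). The predictable surrogate denominator goes back to Ward et al. (2020). The change of variables with ratio $\beta_1/\sqrt{\beta_2}$ comes from Wang et al. (2023).

**Lower bounds.** Kim and Fan (2026) prove a lower bound for undelayed Adam with a shared $\epsilon$. In their construction, one coordinate is driven uphill by skewed noise and offsets the progress of many noisy coordinates. This gives the order $\sigma T^{-1/4}$ in high dimension. Our proof shares this offsetting design, and the first case of Lemma B.3 is their control coordinate. The new ingredient is a pair of *noiseless* coordinates that climbs because of delay, for every tuning. The use of smooth interpolation with a controlled minimum follows Drori and Shamir (2020).

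## 5 Conclusion

For Adam with constant scalar hyperparameters, the worst-case cost of staleness is the smaller of a dimension factor and a noise factor. Coordinate-wise stabilizers and gradient accumulation each remove both factors.

Three limitations remain. The bounds differ by a logarithm in a term that does not involve the delay. The lower bound is capped at $\Gamma$ for short horizons. It also concerns the recursion (2) with fixed $\beta_1$, so it leaves open whether schedules, or momentum tending to one, can do better.

## References

- Arjevani, Y., Shamir, O., and Srebro, N. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
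- Gratton, S. and Toint, Ph. L. Stochastic convergence of parallel asynchronous adaptive first-order methods. arXiv:2606.01787, 2026.
- Huang, Y. et al. GPipe: Efficient training of giant neural networks using pipeline parallelism. *NeurIPS*, 2019.
- Jung, H., Shin, S., and Lee, N. Mitigating staleness in asynchronous pipeline parallelism via basis rotation. arXiv:2602.03515, 2026.
- Kim, J. and Fan, C. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.
- Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Koloskova, A., Stich, S. U., and Jaggi, M. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.
- Li, H., Dong, Y., and Lin, Z. On the $O(\sqrt d/T^{1/4})$ convergence rate of RMSProp and its momentum extension measured by $\ell_1$ norm. arXiv:2402.00389, 2024.
- Mania, H. et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.
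- Narayanan, D. et al. PipeDream: Generalized pipeline parallelism for DNN training. *SOSP*, 2019.
- Narayanan, D. et al. Memory-efficient pipeline-parallel DNN training. *ICML*, 2021.
- PipeTempo: Stagewise accumulation for asynchronous pipeline-parallel training. arXiv:2612.17260, 2026.
- Sadiev, A., Maranjyan, A., Ilin, I., and Richtárik, P. Ringmaster LMO: Asynchronous linear minimization oracle momentum method. arXiv:2605.18174, 2026.
- Stich, S. U. and Karimireddy, S. P. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
- Wang, B., Fu, J., Zhang, H., Zheng, N., and Chen, W. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. *NeurIPS*, 2023.
- Ward, R., Wu, X., and Bottou, L. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 2020.
- Xie, S., Mohamadi, M. A., and Li, Z. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198, 2024.
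- Xu, Y. et al. Parallel and distributed asynchronous adaptive stochastic gradient methods. arXiv:2002.09095, 2020.
- Zmushko, P., Petrov, E., Abdullaev, N., Khrushchev, M., and Horváth, S. One-step gradient delay is not a barrier for large-scale asynchronous pipeline parallel LLM pretraining. arXiv:2606.30634, 2026.

## Appendix A. Proofs of the Upper Bounds

Notation introduced in an appendix is local to that appendix. Let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$, and write $\bar y_t=\mathbb E_ty_t$. In particular $\bar g_t=\nabla f(w_t)$. Put $\|y\|_C^2=\sum_iC_iy_i^2$. Sums over $t$ run from $1$ to $T$.

When a coordinate $i$ is fixed, we omit its index from random sequences. Define

$$
V_t=v_t+\epsilon_i=\beta_2V_{t-1}+\alpha(g_t^2+\epsilon_i),\qquad \tilde V_t=\beta_2V_{t-1}+\alpha(\bar g_t^2+s_i^2),\qquad s_i^2=\sigma_i^2+\epsilon_i,
$$

$$
q_t=\frac{g_t}{\sqrt{V_t}},\qquad D_t=\frac{\bar g_t^2}{\sqrt{\tilde V_t}},\qquad\mathcal D=\frac1T\sum_{t,i}\mathbb ED_{t,i}.
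$$

The quantity $\tilde V_t$ is determined before $\xi_t$ is drawn. It satisfies $\tilde V_t\ge\mathbb E_tV_t$ and $\tilde V_t\ge\epsilon_i+\alpha\sigma_i^2$. The updates are bounded, as shown below, so all expectations are finite. We start with five lemmas.

**Lemma A.1.** *For all $w,w',y$,*

$$
\sum_i|\nabla_if(w)-\nabla_if(w')|\,|y_i|\le\|w-w'\|_C\|y\|_C .
$$

*Consequently $f(w+y)\le f(w)+\langle\nabla f(w),y\rangle+\frac12\|y\|_C^2$.*

*Proof.* If $f$ is smooth, Assumption 2.2 gives $\sum_j|\nabla^2_{ij}f|\le C_i$. By symmetry and Cauchy–Schwarz, $\sum_{i,j}|\nabla^2_{ij}f||y_i||x_j|\le\|y\|_C\|x\|_C$. Integrate along the segment from $w'$ to $w$. For general $f$, mollify, which preserves Assumption 2.2, and pass to the limit. The second claim follows by integrating the first. ∎

**Lemma A.2.** *In each coordinate, $|q_t|\le\alpha^{-1/2}$ and $\sum_t\mathbb Eq_t^2\le KT$.*

*Proof.* We have $\alpha q_t^2\le1-\beta_2V_{t-1}/V_t$. The right side is at most $1$, and also at most $\alpha+\beta_2\ln(V_t/V_{t-1})$. Sum the latter bound over $t$. ∎

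The next estimate keeps a positive multiple of $\bar q_t^2$. This is the term that will absorb the delay.

**Lemma A.3.** *In each coordinate,*

$$
2\bar g_t\bar q_t\ge D_t+\sqrt{\epsilon_i}\,\bar q_t^2-2\mu_i\mathbb E_tq_t^2,\qquad \tilde V_t^{1/2}\bar q_t^2\le2D_t+4\mu_i\mathbb E_tq_t^2 .
$$

*Proof.* The triangle inequality in $\mathbb R^3$ gives

$$
(\tilde V_t^{1/2}-V_t^{1/2})^2\le\alpha\big((g_t-\bar g_t)^2+\sigma_i^2\big).
$$

Put $e=\bar q_t-\bar g_t\tilde V_t^{-1/2}=\tilde V_t^{-1/2}\,\mathbb E_t[q_t(\tilde V_t^{1/2}-V_t^{1/2})]$. By Cauchy–Schwarz,

$$
\tilde V_t^{1/2}e^2\le2\alpha\sigma_i^2\tilde V_t^{-1/2}\mathbb E_tq_t^2\le2\mu_i\mathbb E_tq_t^2 .
$$

The first claim follows from the identity $2\bar g_t\bar q_t=D_t+\tilde V_t^{1/2}\bar q_t^2-\tilde V_t^{1/2}e^2$. The second follows from $\bar q_t^2\le2\bar g_t^2/\tilde V_t+2e^2$. ∎

**Lemma A.4.** $\mathcal G_T\le3\mathcal D+4\sqrt{\mathcal D\mathcal S}$.

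*Proof.* Fix $i$, and put $Y_t=(\tilde V_t+\sigma_i^2)^{1/2}$ and $Z_t=(V_t+\sigma_i^2)^{1/2}$. Then

$$
Y_t^2=\beta_2Z_{t-1}^2+\alpha\bar g_t^2+\alpha(2\sigma_i^2+\epsilon_i),\qquad Y_t\ge\max\{\sqrt{\beta_2}Z_{t-1},\ \tilde V_t^{1/2},\ s_i\}.
$$

Dividing by $Y_t$ gives $Y_t\le\sqrt{\beta_2}Z_{t-1}+\alpha D_t+2\alpha s_i$. Jensen's inequality gives $\mathbb EZ_t\le\mathbb EY_t$. Since $\alpha/(1-\sqrt{\beta_2})\le2$, unrolling yields

$$
\mathbb EY_t\le\beta_2^{t/2}\sqrt{v_0}+5s_i+\alpha\sum_{k\le t}\beta_2^{(t-k)/2}\,\mathbb ED_k .
$$

The window $T/2<t\le T$ has at least $T/2$ elements. Over this window, the average of $\sum_i\mathbb E\tilde V_{t,i}^{1/2}$ is therefore at most $5\mathcal S+4\mathcal D$, and the average of $\sum_i\mathbb ED_{t,i}$ is at most $2\mathcal D$. Cauchy–Schwarz gives $\mathcal G_T^2\le2\mathcal D(5\mathcal S+4\mathcal D)$. ∎

**Lemma A.5.** *Let $y_t\in\mathbb R^d$ be a bounded function of $\xi_1,\dots,\xi_t$, with $y_t=0$ for $t\le0$. Let $h>0$ and $z_t=w_1-h\sum_{k<t}y_k$. Suppose that*

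$$
z_{t,i}-w_{t,i}=-h\sum_{k\ge1}c_{k,i}\,y_{t-k,i},
$$

*where the $c_{k,i}\in[0,1]$ are deterministic and $\sum_kc_{k,i}=n_i$. Then*

$$
\sum_t\mathbb E\langle\bar g_t,\bar y_t\rangle\le\frac\Delta h+\frac h2\sum_{t,i}C_i\Big[\Big(1+\frac{n_i}\rho\Big)\mathbb Ey_{t,i}^2+\Big(2\rho+\frac{n_i^2}\rho\Big)\mathbb E\bar y_{t,i}^2\Big].
$$

*Proof.* The point $z_t$ is determined before $\xi_t$ is drawn. Applying Lemma A.1 to $z_{t+1}=z_t-hy_t$ and summing gives

$$
\sum_t\mathbb E\langle\nabla f(z_t),\bar y_t\rangle\le\frac\Delta h+\frac h2\sum_t\mathbb E\|y_t\|_C^2 .
$$

Put $X_t=(w_t-z_t)/h$. By Lemma A.1 again,

$$
\langle\bar g_t-\nabla f(z_t),\bar y_t\rangle\le h\|X_t\|_C\|\bar y_t\|_C\le\frac h{4\rho}\|X_t\|_C^2+h\rho\|\bar y_t\|_C^2 .
$$

In $X_{t,i}$, split $y=\bar y+(y-\bar y)$. Use Cauchy–Schwarz for the first part and orthogonality of martingale differences for the second. This gives

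$$
\mathbb EX_{t,i}^2\le2n_i\sum_kc_{k,i}\mathbb E\bar y_{t-k,i}^2+2\sum_kc_{k,i}\mathbb Ey_{t-k,i}^2 .
$$

Hence $\sum_t\mathbb EX_{t,i}^2\le2n_i^2\sum_t\mathbb E\bar y_{t,i}^2+2n_i\sum_t\mathbb Ey_{t,i}^2$, and the claim follows. ∎

**Proof of Theorem 2.5(a).** Apply Lemma A.5 with $y=q$, $h=\eta$ and $c_{k,i}=\mathbf 1\{k\le\tau_i\}$. Bounding its left side by Lemma A.3 gives

$$
T\mathcal D\le\frac{2\Delta}\eta+\sum_{t,i}\Big[\Big(2\mu_i+\eta C_i\big(1+\tfrac{\tau_i}\rho\big)\Big)\mathbb Eq_{t,i}^2+\big(\eta\rho_iC_i-\sqrt{\epsilon_i}\big)\mathbb E\bar q_{t,i}^2\Big].
$$

We have $\sum_iC_i\tau_i\le C\hat\tau\le C\rho$ and $\mathbb E\bar q_{t,i}^2\le\mathbb Eq_{t,i}^2$. Lemma A.2 now gives $\mathcal D\le\mathcal E$, and Lemma A.4 finishes the proof. ∎

### A.1 Extension to $\beta_1>0$

**Proof of Theorem 2.5(b).** Put $\theta=\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$ and $\mu_i'=\mu_i+\alpha\sqrt{\epsilon_i}$. Note that $\alpha s_i^2\tilde V_t^{-1/2}\le\mu_i'$.

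*Step 1: momentum as extra delay.* In each coordinate, let

$$
U_t=\frac{u_t}{1-\beta_1},\qquad r_t=1-\sqrt{\beta_2V_{t-1}/V_t}\in[0,1].
$$

Then $U_t=\theta(1-r_t)U_{t-1}+q_t$. Define

$$
y_t=U_t-\theta U_{t-1}=q_t-\theta r_tU_{t-1}.
$$

Both $|U_t|$ and $|y_t|$ are at most $\sum_{k\le t}\theta^{t-k}|q_k|$. By Lemma A.2,

$$
|U_t|\le\frac{\alpha^{-1/2}}{1-\theta},\qquad\sum_t\mathbb E(U_t^2+y_t^2)\lesssim KT.\tag{4}
$$

Let $h=\eta(1-\beta_1)/(1-\theta)\in[\eta,2\eta]$. Since $U_t=\sum_{k\le t}\theta^{t-k}y_k$,

$$
w_{t,i}=w_{1,i}-h\sum_{k<t-\tau_i}(1-\theta^{t-\tau_i-k})y_{k,i}.
$$

So Lemma A.5 applies with $c_{k,i}=\theta^{(k-\tau_i)_+}$ and $n_i=\tau_i+\theta/(1-\theta)$. Because $\rho\ge1$, it gives

$$
\frac1T\sum_t\mathbb E\langle\bar g_t,\bar y_t\rangle\lesssim\frac\Delta{\eta T}+K\eta C+\frac1T\sum_{t,i}\eta\rho_iC_i\,\mathbb E\bar y_{t,i}^2.\tag{5}
$$

*Step 2: the conditional mean of $y_t$.* We have $r_t\le1-\beta_2V_{t-1}/V_t$. Jensen's inequality gives $\mathbb E_tr_t\le\alpha(\bar g_t^2+s_i^2)/\tilde V_t$. The last quantity is at most $1$, so it is at most its square root. Thus

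$$
\mathbb E_tr_t\le\sqrt\alpha\,(|\bar g_t|+s_i)\,\tilde V_t^{-1/2}.\tag{6}
$$

Combining (6), Lemma A.3 and $\alpha U_{t-1}^2\lesssim1$, we obtain

$$
\sqrt{\epsilon_i}\,\bar y_t^2\le\tilde V_t^{1/2}\bar y_t^2\lesssim D_t+\mu_i'\big(\mathbb E_tq_t^2+U_{t-1}^2\big).\tag{7}
$$

*Step 3: descent.* Let $\lambda^2=12/(1-\theta)$ and $\phi_t=(|\bar g_t|-\lambda s_i)_+$. Then

$$
\bar g_ty_t\ge\bar g_tq_t-\min\{|\bar g_t|,\lambda s_i\}\,r_t|U_{t-1}|-\theta\phi_tr_t|U_{t-1}|.
$$

By (6), the conditional mean of the first subtracted term is at most

$$
(\lambda+1)\sqrt{D_t\mu_i'}\,|U_{t-1}|\le\tfrac{1-\theta}8D_t+O(\mu_i'U_{t-1}^2).
$$

For the second subtracted term, the recursion gives $r_t|U_{t-1}|\le|U_{t-1}|-|U_t|+|q_t|$. Summation by parts yields

$$
\sum_t\phi_tr_t|U_{t-1}|\le\sum_t\phi_t|q_t|+\sum_{t\ge2}|\bar g_t-\bar g_{t-1}||U_{t-1}|.
$$

Sum the last term over coordinates. By Lemma A.1 and Cauchy–Schwarz, the result is at most $\eta\sum_t\|U_t\|_C^2$. Its mean is $O(\eta CKT)$ by (4).

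We next show that

$$
\mathbb E_t\big[\bar g_tq_t-\theta\phi_t|q_t|\big]\ge\tfrac{1-\theta}4D_t-\mu_i\mathbb E_tq_t^2.\tag{8}
$$

If $\phi_t=0$, this follows from Lemma A.3. Otherwise $|\bar g_t|>\lambda\sigma_i$, and the left side is at least

$$
(1-\theta)\bar g_t\bar q_t-2\,\mathbb E_t(\bar g_tq_t)_- .
$$

Let $\psi(x)=x/(\beta_2v_{t-1}+\epsilon_i+\alpha x^2)^{1/2}$ for $x>0$. This function increases, while $\psi(x)/x$ decreases. On the event $g_t\bar g_t<0$ we have $|g_t-\bar g_t|\ge\max\{|g_t|,|\bar g_t|\}$, and hence

$$
|q_t|\le\psi(|g_t-\bar g_t|)\le\psi(|\bar g_t|)\,(g_t-\bar g_t)^2/\bar g_t^2 .
$$

It follows that $\mathbb E_t(\bar g_tq_t)_-\le|\bar g_t|\psi(|\bar g_t|)/\lambda^2\le\sqrt2D_t/\lambda^2$. Lemma A.3 and the choice of $\lambda$ now give (8).

Collecting these estimates,

$$
\frac1T\sum_t\mathbb E\langle\bar g_t,\bar y_t\rangle\ge\frac{1-\theta}8\mathcal D-O\Big(K\eta C+K\sum_i\mu_i'\Big).\tag{9}
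$$

*Step 4: conclusion.* Consider the last sum in (5). By (7), the coordinates with $\sqrt{\epsilon_i}\ge c_*\eta\rho_iC_i$ contribute $O(\mathcal D+K\sum_i\mu_i')/c_*$. For large enough $c_*$, the multiple of $\mathcal D$ is absorbed by (9). By (4), each other coordinate contributes $O(K\eta\rho_iC_i)$. Therefore $\mathcal D\lesssim\mathcal E'$, and Lemma A.4 applies. ∎

### A.2 Proofs of Theorem 2.3 and the Corollaries

Take $\rho=1+\tau$, so that $\rho_i\le3\rho$. Put $S=\sigma+\sqrt{P_\Lambda}$. Since $\alpha=\Lambda/T$, we have $P_\Lambda=\rho R+\alpha\sigma^2$ and $\alpha S^2\le4P_\Lambda$. The condition on $T$ ensures $\beta_2\ge\max\{\beta_1,1/2\}$.

Every tuning below has $\eta\le\sqrt{\Delta/(CT)}$, $\sqrt{\epsilon_i}\ge S/d$ and $\mathcal S\le4S$. We first check that these imply $K\le4$. By (4), $|u_{t,i}|\le2\sqrt T$. By Lemma A.1, $|\nabla_if(w_1)|\le\sqrt{2\Delta C}$. Hence

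$$
|\bar g_{t,i}|\le\sqrt{2\Delta C}+2C\eta T^{3/2}\le4T^{3/2}S .
$$

So $\mathbb EV_{T,i}\le\epsilon_i+17T^3S^2\le18d^2T^3\epsilon_i$. Jensen's inequality gives $K\le1+3\Lambda/(\alpha T)=4$.

**Proof of Theorem 2.3.** Suppose first that $\chi\sqrt{P_\Lambda}>\sigma$, so that the second entry of the minimum is the smaller one. Take

$$
\eta=\sqrt{\Delta/(\rho CT)}.
$$

Using $\sum_i\mu_i\le\sqrt\alpha\sigma$ and $\sum_i\rho_iC_i\le3\rho C$, we get $\mathcal E'\lesssim\sqrt{P_\Lambda}$. Therefore $\mathcal G_T\lesssim\sqrt{P_\Lambda}+(\sigma^2P_\Lambda)^{1/4}$. This computation also applies to stage-dependent delays with $\rho=1+\hat\tau$.

Now suppose that $\chi\sqrt{P_\Lambda}\le\sigma$. Take

$$
\eta=\min\Big\{\sqrt{\frac\Delta{CT}},\ \frac S{3c_*\rho\chi C}\Big\}.\tag{10}
$$

Since $C_i\le\chi C/d$, every coordinate satisfies $c_*\eta\rho_iC_i\le S/d=\sqrt\epsilon$. So the last sum in $\mathcal E'$ is empty. Moreover,

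$$
\frac\Delta{\eta T}+\eta C\lesssim\sqrt R+\frac{\chi\rho R}S,\qquad\sum_i\mu_i\le\frac{\chi\alpha\sigma^2}S,\qquad\alpha\sum_i\sqrt{\epsilon_i}\lesssim\frac{P_\Lambda}S .
$$

Thus $\mathcal E'\lesssim\sqrt R+\chi P_\Lambda/S$. We have $\chi P_\Lambda/S\le\sqrt{P_\Lambda}$ and $S\sqrt R\le\sigma\sqrt R+P_\Lambda$. It follows that $\mathcal G_T\lesssim(\sigma^2R)^{1/4}+\sqrt{\chi P_\Lambda}$. ∎

**Proof of Corollary 3.1.** Use (10) with $\chi$ replaced by $1$. Then $c_*\eta\rho_iC_i\le SC_i/C\le\sqrt{\epsilon_i}$ and $\sum_i\mu_i\le\alpha\sigma^2/S$. Also $P_\Lambda/S\le\sqrt{P_\Lambda}$ always holds. The last computation therefore goes through with $\chi=1$. ∎

**Proof of Corollary 3.2.** Apply (3) with horizon $T'\ge T/(2\rho)$, delay $1$ and noise levels $\sigma_i/\sqrt\rho$. ∎

## Appendix B. Proof of Theorem 2.4

Throughout this appendix,

$$
\rho=1+\tau\ge2,\quad \ell=\ln(eT),\quad L=C/100,\quad s=\sigma/3,\quad\kappa=(1-\beta_1)/8 .
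$$

The initial point is the origin, and $\|\cdot\|$ is the Euclidean norm. Note that $\Gamma^2=\Delta^2C^2/(\ell TP)\le\Delta C/\rho$. *Update $k$* means the addition of $-\eta u_k$. Thus $w_t$ is the state after $(t-\rho)_+$ updates.

For $b>0$, define

$$
a_k(b)=\frac{\eta b}{\sqrt{A_k+B_kb^2}},\qquad A_k=\epsilon+\beta_2^kv_0,\qquad B_k=1-\beta_2^k .
$$

Suppose the stochastic gradients of a coordinate are $-b\zeta_k$ with $\zeta_k\in\{\pm1\}$. Then update $k$ moves that coordinate by

$$
a_k(b)\,\hat\zeta_k,\qquad\hat\zeta_k=(1-\beta_1)\sum_{l\le k}\beta_1^{k-l}\zeta_l.\tag{11}
$$

We use three properties.

- **(P1)** In $b$, the function $a_k(b)$ is nondecreasing and $a_k(b)/b$ is nonincreasing.
- **(P2)** $a_k(b)$ is monotone in $k$, because $A_k+B_kb^2=\epsilon+b^2+\beta_2^k(v_0-b^2)$.
- **(P3)** $k\,a_k(b)^2$ is nondecreasing in $k$, because $A_k/k$ and $B_k/k$ are nonincreasing.

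### B.1 Auxiliary Lemmas

Call a finite family of points, gradients and values $(p_j,G_j,F_j)$ *compatible* if, for all $i,j$,

$$
\|G_i-G_j\|\le L\|p_i-p_j\|,\qquad|F_j-F_i-\langle G_i,p_j-p_i\rangle|\le L\|p_i-p_j\|^2 .
$$

The first lemma is a form of known interpolation results (Azagra et al., 2018; Drori and Shamir, 2020). We include a proof.

**Lemma B.1.** *For every compatible family there is a function $F$ with $8L$-Lipschitz gradient such that $F(p_j)=F_j$, $\nabla F(p_j)=G_j$ and $\inf F\ge\min_j\big(F_j-\|G_j\|^2/(16L)\big)$.*

*Proof.* Let $Q_j^\pm(p)=F_j+\langle G_j,p-p_j\rangle\pm4L\|p-p_j\|^2$ and $r_j=\|p-p_j\|$. Compatibility gives

$$
Q_j^+(p)-Q_i^-(p)\ge-L(r_i+r_j)^2-L(r_i+r_j)r_j+4L(r_i^2+r_j^2)\ge0 .
$$

Let $\Phi$ be the convex envelope of $\min_jQ_j^++4L\|\cdot\|^2$. Its conjugate is a maximum of $(16L)^{-1}$-strongly convex quadratics, so $\nabla\Phi$ is $16L$-Lipschitz. By co-coercivity, $F=\Phi-4L\|\cdot\|^2$ has $8L$-Lipschitz gradient.

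Each $Q_i^-+4L\|\cdot\|^2$ is an affine minorant of the function whose envelope we took. Hence $Q_i^-\le F\le Q_i^+$, which gives the interpolation. The function $\min_j\inf Q_j^++4L\|\cdot\|^2$ is also a convex minorant, which gives the lower bound. ∎

**Lemma B.2.** *Let $x_1,\dots,x_k$ consist of three consecutive stretches, any of which may be empty: a constant stretch equal to $b$, a stretch of a sinusoid of amplitude $b$, and a stretch repeating the preceding value. Then*

$$
(1-\beta_2)\sum_{l\le k}\beta_2^{k-l}x_l^2\ge B_kx_k^2/20 .
$$

*Proof.* Read a sinusoid of frequency $\omega$ backwards as $z_0,z_1,\dots$. Then $z_0=2\cos(r\omega)z_r-z_{2r}$, so $z_0^2\le5(z_r^2+z_{2r}^2)$. Summing over $0\le r\le(n-1)/2$ gives $\sum_{r<n}z_r^2\ge nz_0^2/20$.

Every entry of the two constant stretches has square at least $x_k^2$. Hence the average of $x_l^2$ over any window ending at $k$ is at least $x_k^2/20$. The weights $(1-\beta_2)\beta_2^{k-l}$ are nondecreasing in $l$, so they are a nonnegative combination of such windows. Their sum is $B_k$. ∎

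The main lemma constructs two coordinates on which Adam climbs.

**Lemma B.3.** *Let $b=c_1\min\{\sqrt P,\Gamma\}$, where $c_1>0$ is sufficiently small depending on $\beta_1$. There is a compatible family $(p_j,G_j,F_j)_{j=0}^T$ in $\mathbb R^2$ with $p_0=0$, $F_0=0$, $\|G_j\|\le2b$ and*

$$
F_j\ge\kappa\sum_{k\le j}b\,a_k(b)-\Delta/4.\tag{12}
$$

*There is also a centered additive noise in the first coordinate, of variance at most $s^2$, with the following property. On an event of probability at least $3/4$ that depends only on this noise, for every $j\le T$: if the true gradient in the first two coordinates at $w_k$ is $G_{(k-\rho)_+}$ for all $k\le j$, then these coordinates equal $p_j$ after $j$ updates.*

*Proof.* Write $a_k=a_k(b)$.

**Case 1: $\sigma^2\ge\rho\Delta C$.** Here $b^2\le2c_1^2\sigma^2/T$. Take $G_j=(b,0)$. Let the noise equal $-2b$ with probability $1-1/(4T)$, and $2b(4T-1)$ otherwise. It is centered, and its variance is at most $16Tb^2\le s^2$ for $c_1\le1/20$.

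With probability at least $3/4$, all $T$ draws equal $-2b$. The stochastic gradient is then always $(-b,0)$. By (11), we may take $p_j=(\sum_{k\le j}(1-\beta_1^k)a_k,\,0)$ and $F_j=b\,p_{j,1}$. These data come from a linear function, so they are compatible, and (12) holds.

**Case 2: $\sigma^2<\rho\Delta C$.** We use no noise. Here $b^2\le c_1^2\min\{2\rho\Delta C/T,\ \Delta C/\rho\}$, so

$$
(\rho+T/\rho)\,b^2/L\lesssim c_1^2\Delta.\tag{13}
$$

The first coordinate will act as a clock. The gradient of the second will oscillate with the clock, at a frequency for which the delayed momentum has the wrong sign.

*Step 1: the gradients.* Let $\mathcal H(\omega)=(1-\beta_1)/(1-\beta_1e^{-\mathrm i\omega})$. For $\omega\in[0,\pi]$, we have $4\kappa\le|\mathcal H|\le1$ and $\arg\mathcal H\in(-\pi/2,0]$. By the intermediate value theorem, there is $\omega\in[\pi/(2\rho),\pi/\rho]$ with

$$
\mathcal H(\omega)e^{-\mathrm i\rho\omega}=-|\mathcal H(\omega)|.\tag{14}
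$$

Since $\omega\le\pi/2$, we also have $\sin\omega\ge1/\rho$.

Let $I=\{1\le k\le T:a_k\ge K_1b/(\rho L)\}$, where the constant $K_1$ is chosen in Step 3. By (P2), $I$ is an interval $\{k_0+1,\dots,k_1\}$, possibly empty. For every integer $j\le T$, put

$$
\phi_j=|I\cap[1,j]|,\qquad\psi_j=b\cos(\omega\phi_j),\qquad G_j=(-\kappa b,\psi_j).
$$

Feed Adam the gradients $G_{k-\rho}$ for $k=1,\dots,T$, and let $(\delta_k,\delta_k')$ be update $k$. Define

$$
p_j=\sum_{k\le j}(\delta_k,\delta_k'),\qquad F_j=\sum_{k\le j}\Big(-\kappa b\,\delta_k+\psi_k\delta_k'+\frac L2\delta_k^2\Big).
$$

The assertion about the trajectory holds by construction.

*Step 2: sizes of the updates.* By (11) and (P1),

$$
(1-\beta_1)\kappa a_k\le\delta_k\le a_k .
$$

In the second coordinate, write $V_k=v_k+\epsilon$ and $q_k=\psi_{k-\rho}/\sqrt{V_k}$. Lemma B.2 gives $V_k\ge(A_k+B_k\psi_{k-\rho}^2)/20$, so $\eta|q_k|\le5a_k$ by (P1). Also $V_k\ge\beta_1^rV_{k-r}$, and (P3) gives $a_{k-r}\le\sqrt{r+1}\,a_k$. Therefore

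$$
|\delta_k'|\le\sum_{0\le r<k}\beta_1^{r/2}\eta|q_{k-r}|\le5a_k\sum_{r\ge0}\beta_1^{r/2}\sqrt{r+1}\le K_0\delta_k,\tag{15}
$$

where $K_0\ge1$ depends only on $\beta_1$, and not on $K_1$.

*Step 3: compatibility.* The difference $\psi_k-\psi_{k-1}$ vanishes off $I$. On $I$, its absolute value is at most $\pi b/\rho\le\pi La_k/K_1$. Choose $K_1$ so large that $|\psi_k-\psi_{k-1}|\le L\delta_k/(2K_0)$ for all $k$.

For $i<j$, put $\delta=\sum_{i<k\le j}\delta_k\le\|p_j-p_i\|$. Any two of $\psi_i,\dots,\psi_j$ differ by at most $L\delta/(2K_0)$. This gives the condition on the gradients. For $l\in\{i,j\}$, (15) then gives

$$
|F_j-F_i-\langle G_l,p_j-p_i\rangle|\le\sum_{i<k\le j}|\psi_k-\psi_l||\delta_k'|+\frac L2\delta^2\le L\delta^2 .
$$

*Step 4: the second coordinate moves uphill.* Call $k$ *good* if $k_0+\rho\le k\le k_1$. On good indices, the input to the momentum recursion is the sinusoid $b\cos(\omega(k-\rho-k_0))$. By (14), the stationary response to this input is $-|\mathcal H|\psi_k$. The actual momentum $m_k$ obeys the same recursion, and both sequences are bounded by $b$. Hence

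$$
\big|m_k+|\mathcal H|\psi_k\big|\le e_kb,\qquad e_k=2\beta_1^{k-k_0-\rho+1}.
$$

It follows that $-\psi_km_k\ge4\kappa\psi_k^2-e_kb|\psi_k|$. We claim that

$$
\psi_k\delta_k'\ge\big(4\kappa\cos^2(\omega\phi_k)-K_2e_k\big)b\,a_k,\qquad K_2=1+\frac{K_0}{4\kappa}.\tag{16}
$$

If $-\psi_km_k\ge0$, this follows from $\delta_k'=-\eta m_k/\sqrt{V_k}$ and $V_k\le A_k+B_kb^2$. Otherwise $|\psi_k|<e_kb/(4\kappa)$. Then $4\kappa\cos^2(\omega\phi_k)\le e_k$, while (15) gives $\psi_k\delta_k'\ge-K_0e_kba_k/(4\kappa)$. So (16) holds in both cases.

*Step 5: summation.* Put $X_k=F_k-F_{k-1}-\kappa ba_k$ and $c_2=(1-\beta_1)^2\kappa^2/2$. Then

$$
X_k\ge\psi_k\delta_k'-2\kappa ba_k+c_2La_k^2\ge-(K_0+1)ba_k+c_2La_k^2 .
$$

For $k\notin I$, this is at least $-O(b^2/(\rho L))$. Fewer than $\rho$ indices in $I$ are not good, and for each of them minimizing over $a_k$ gives $X_k\ge-O(b^2/L)$.

For good $k$, (16) gives

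$$
X_k\ge2\kappa\cos(2\omega\phi_k)\,ba_k-K_2e_kba_k+c_2La_k^2 .
$$

Half of the last term absorbs the middle term, at a cost of $O(e_k^2b^2/L)$. These costs sum to $O(b^2/L)$. The other half exceeds $2\kappa ba_k$ whenever $a_k>\bar a:=4\kappa b/(c_2L)$. It therefore lets us replace $a_k$ by $\min\{a_k,\bar a\}$ in the first term.

Any sum of $\cos(2\omega\phi_k)$ over consecutive good indices has absolute value at most $1/\sin\omega\le\rho$. By (P2), each set $\{k:a_k>x\}$ is an interval. Therefore

$$
\sum_{k\le j,\ k\text{ good}}\cos(2\omega\phi_k)\min\{a_k,\bar a\}=\int_0^{\bar a}\sum_{\substack{k\le j,\ k\text{ good}\\a_k>x}}\cos(2\omega\phi_k)\,dx\ge-\rho\bar a .
$$

Altogether, $\sum_{k\le j}X_k\ge-O((\rho+T/\rho)b^2/L)$. By (13), this is at least $-\Delta/4$ for small $c_1$. This proves (12). ∎

### B.2 Proof of the Theorem

Take $b$ and the family from Lemma B.3, with $c_1\le1/20$. Let $N=d-3\ge d/4$.

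**Step 1: three targets.** For a small constant $c_3\le\kappa$, consider

$$
\text{(a) }\gamma=c_3b,\qquad\text{(b) }\gamma=c_3\min\{b\sqrt N,\sqrt{sb},\Gamma\},\qquad\text{(c) }\gamma=c_3\min\{(\sigma^2R)^{1/4},\Gamma\}.
$$

The largest of these is $\gtrsim\min\{\Psi_d(P),\Gamma\}$. Indeed, (a) suffices if $\sqrt P\ge\Gamma$, and otherwise $b=c_1\sqrt P$. It is thus enough to construct, for each positive target, an instance with $\mathbb E\|\nabla f(w_t)\|_1\gtrsim\gamma$ for all $t\le T$.

Target (c) is needed only when $\gamma<s$. Otherwise $\gamma^2\le\sigma\sqrt R\le3\gamma\sqrt R$, so $\gamma\le3\min\{\sqrt P,\Gamma\}$, and (a) covers it. All three targets satisfy

$$
\gamma\le c_3\Gamma,\qquad\text{and}\qquad\gamma^4\le\sigma^2P\ \text{ whenever }\gamma<s.\tag{17}
$$

**Step 2: the instance.** Let $M=\max\{s,\gamma\}$. Let $\zeta_k$ be i.i.d. signs with mean $\gamma/M$, and put

$$
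y_j=\sum_{k\le j}a_k(M/N)\,\hat\zeta_k .
$$

Let $\mathcal Y$ be the finite set of possible values of $y_0,\dots,y_T$. Consider all triples

$$
\big((p_j,y),\ (G_j,-\gamma),\ F_j-\gamma y\big)\quad\text{with }0\le j\le T,\ \ y\in\mathcal Y,\ \ F_j-\gamma y\ge-3\Delta/4 .
$$

This family in $\mathbb R^3$ is compatible, because we have only added a linear function of a new variable. It contains the origin, with value $0$. Its squared gradient norms are at most $4b^2+\gamma^2\le4L\Delta$. Lemma B.1 gives an interpolant $F$ with $F(0)=0$ and $F\ge-\Delta$.

If $\gamma<s$, let $h\ge0$ be the Huber function with $h(0)=0$ whose derivative is $Cx/2$ clipped to $[-\gamma/2,\gamma/2]$. If $\gamma\ge s$, let $h=0$. For $x\in\mathbb R^d$, define

$$
f(x)=F\Big(x_1,\ x_2,\ \frac1N\sum_{i=4}^dx_i\Big)+h(x_3).
$$

The initial gap is at most $\Delta$. Assumption 2.2 holds with $C_1=C_2=8\sqrt3L$, $C_3=C/2$, and $C_i=8\sqrt3L/N$ for $i\ge4$. These constants sum to less than $C$.

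The oracle uses three independent sources of randomness.

- Coordinates $1$ and $2$ use the additive noise of Lemma B.3.
- If $\gamma<s$, coordinate $3$ returns $\pm s$ with mean $h'(x_3)$. Otherwise it returns $0$.
- At query $k$, every coordinate $i\ge4$ returns $\nabla_if(x)+(\gamma-M\zeta_k)/N$.

The last variance is $(M^2-\gamma^2)/N^2\le s^2/N^2$. So the oracle is unbiased, and $\sum_i\sigma_i\le3s=\sigma$.

Fix $t\le T$ and put $J=(t-\rho)_+$. Suppose that the event of Lemma B.3 occurs and that

$$
F_j-\gamma y_j\ge-3\Delta/4\qquad\text{for all }j\le J.\tag{18}
$$

We claim that after $j\le J$ updates, the argument of $F$ is the data point $(p_j,y_j)$. This follows by induction. The first $j$ updates use only gradients at earlier data points. At those points, coordinates $i\ge4$ receive $-M\zeta_k/N$, so (11) places them at $y_j$. Lemma B.3 places the first two coordinates at $p_j$. By (18), the new point belongs to the family.

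In particular, $\|\nabla f(w_t)\|_1\ge\gamma$ on this event. It therefore suffices to show either that (18) has probability at least $3/4$, or that coordinate $3$ alone has a large expected gradient.

**Step 3: the mean descent.** We have

$$
\gamma\,\mathbb Ey_j\le\sum_{k\le j}\frac{\gamma^2a_k(M/N)}M=\sum_{k\le j}\frac{\eta\gamma^2}{\sqrt{N^2A_k+B_kM^2}}\le\frac{\gamma^2}{\min\{Nb^2,Mb\}}\sum_{k\le j}b\,a_k(b).\tag{19}
$$

For targets (a) and (b), the last prefactor is at most $c_3\le\kappa$. Hence (12) gives

$$
F_j-\gamma\,\mathbb Ey_j\ge-\Delta/2\qquad(j\le J).\tag{20}
$$

If $\gamma\ge s$, then $\zeta_k=1$ and $y_j$ is deterministic. So (18) holds, and we are done.

From now on assume $\gamma<s$, so that $M=s$. Put

$$
n=\lceil s^2/\gamma^2\rceil\le2s^2/\gamma^2,\qquad Q=\sum_{(J-n)_+<k\le J}a_k(s)^2,\qquad Q_*=\frac{2\gamma^2}{(1-\beta_1)^2C^2}.
$$

**Step 4: large steps, $Q\ge Q_*$.** Write the stochastic gradients of coordinate $3$ as $-s\zeta_l'$. By (11),

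$$
w_{t,3}=\sum_{l\le J}\lambda_l\zeta_l',
$$

with deterministic coefficients $\lambda_l\ge(1-\beta_1)a_l(s)$. Given the earlier signs, $\zeta_l'$ has mean of absolute value at most $p=\gamma/(2s)$. Note that $np^2\le1/2$.

Condition on the signs up to index $(J-n)_+$. Let $\mathbb P$ be the law of the remaining signs, and let $\mathbb P_0$ be the uniform law. Under $\mathbb P_0$, their contribution $Z$ to $w_{t,3}$ is symmetric, with $\mathbb E_0Z^2\ge2\gamma^2/C^2$ and $\mathbb E_0Z^4\le3(\mathbb E_0Z^2)^2$. The Paley–Zygmund inequality gives $\mathbb P_0(|Z|\ge\gamma/C)\ge1/12$. By symmetry, the event $E=\{|w_{t,3}|\ge\gamma/C\}$ has $\mathbb P_0(E)\ge1/24$.

Conditioning one sign at a time gives $\mathbb E_0[d\mathbb P_0/d\mathbb P]\le(1-p^2)^{-n}\le2$. By Cauchy–Schwarz, $\mathbb P(E)\ge\mathbb P_0(E)^2/2$. On $E$ we have $|h'(w_{t,3})|=\gamma/2$. Hence

$$
\mathbb E\|\nabla f(w_t)\|_1\ge\gamma/2304 .
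$$

**Step 5: small steps, $Q<Q_*$.** In this step, the hidden constants do not depend on $c_3$. By (P3), $k\,a_k(s)^2\le TQ/n$ for $k\le J-n$. Therefore

$$
\sum_{k\le J}a_k(s)\le\sqrt{nQ}+2T\sqrt{Q/n}\lesssim\frac sC+\frac{T\gamma^2}{Cs},
$$

$$
\sum_{k\le J}a_k(s)^2\le Q+\frac{T\ell Q}n\lesssim\frac{\gamma^2}{C^2}+\frac{T\ell\gamma^4}{C^2s^2}.
$$

Also $a_k(s/N)\le a_k(s)$ by (P1). For target (c), the first estimate and the first inequality of (19) give

$$
\gamma\,\mathbb Ey_j\lesssim\frac{\gamma^2}C+\frac{T\gamma^4}{Cs^2}\lesssim c_3^2\Delta .
$$

Since $F_j\ge-\Delta/4$, (20) holds for this target too, provided $c_3$ is small.

It remains to control the fluctuations. Write

$$
y_j-\mathbb Ey_j=\sum_{r\ge0}(1-\beta_1)\beta_1^r\sum_{r<k\le j}a_k(s/N)\,(\zeta_{k-r}-\mathbb E\zeta_1).
$$

For each $r$, the inner sum has independent centered increments in $j$. Doob's $L^2$ inequality, Minkowski's inequality and (17) give

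$$
\mathbb E\max_{j\le J}\gamma^2(y_j-\mathbb Ey_j)^2\le4\gamma^2\sum_{k\le J}a_k(s)^2\lesssim\frac{\gamma^4}{C^2}+\frac{T\ell P\gamma^2}{C^2}\lesssim c_3^2\Delta^2 .
$$

For small $c_3$, Markov's inequality shows that $\max_{j\le J}\gamma|y_j-\mathbb Ey_j|\le\Delta/4$ with probability at least $3/4$. Together with (20), this gives (18). Intersecting with the event of Lemma B.3, we obtain $\mathbb E\|\nabla f(w_t)\|_1\ge\gamma/2$.

The instance does not depend on $t$, so the first assertion of the theorem follows.

Finally, suppose $\epsilon=v_0=0$. Then $A_k=0$, and (19) holds with $Mb$ in place of $\min\{Nb^2,Mb\}$. We may therefore delete $b\sqrt N$ from target (b), and the rest of the proof is unchanged. This gives the bound with $\Psi_\infty$. ∎
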